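# Regression Adjustment under Graphon Interference: A Degree Threshold and the Exact Network-Blind Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of covariates, regression adjustment is known to lower the variance of treatment effect estimates under graphon interference. We determine how far this gain extends. We study Bernoulli trials on $n$ units with $p=o(n)$ covariates, expected degrees of order $d\gg\sqrt n$, outcomes that are smooth in the fraction of treated neighbors, and a linear regression function. The graphon may vary with $n$, and covariates may predict links. (1) The adjusted variance is uniformly attainable if and only if $p/d\to0$, and the unadjusted difference in means is asymptotically minimax if and only if $p/d\to\infty$. Both statements hold whether or not the network is observed. (2) For estimators that do not use the network, we find the exact limiting minimax risk over graphons with normalized second moment at most $K$, when $\limsup Kd/n<1/2$. It is given by a bounded normal mean problem whose radius is proportional to $\sqrt{pK/n}$. (3) Without linearity, any learner that is consistent on $o(n/K)$ noisy, interference-free observations yields the adjusted variance, and this training size is of the largest possible order. The least favorable networks are built from overlapping groups.

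*Keywords:* Average Treatment Effect; Network Interference; Regression Adjustment; Homophily; Minimax Risk

## 1 Introduction

A trial assigns independent treatments $W_i\sim\text{Bernoulli}(\pi)$, with $\pi\in(0,1)$ known, to $n$ units with covariates $\mathbf z_i\in\mathbb R^p$. The units are linked by a network. If unit $i$ has $N_i$ neighbors, of which $M_i$ are treated, its outcome is $Y_i=f_i(W_i,M_i/N_i)$ for a random function $f_i$. The target is the average treatment effect (ATE), or direct effect,
$$\tau=E[f_i(1,\pi)-f_i(0,\pi)].$$
We call an estimator *network-blind* if it uses only $\{Y_i,W_i,\mathbf z_i\}_{i=1}^n$. The difference in means $\hat\tau_{dim}$ and the usual regression adjustments are of this kind.

Covariates such as class, workplace or club predict outcomes, but they also predict who is linked to whom. An adjustment for unit $i$ then puts weight on the outcomes of its neighbors, and those outcomes respond to $W_i$. This paper measures the resulting loss and shows when no estimator can avoid it.

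### 1.1 Literature review

Without interference, the estimator of Lin (2013) is asymptotically at least as precise as $\hat\tau_{dim}$ for fixed $p$. Bias corrections extend this to growing dimension (Lei and Ding, 2021) and eventually to all $p=o(n)$ (Zhao et al., 2024; Lu et al., 2025).

Li and Wager (2022) proved a central limit theorem for $\hat\tau_{dim}$ on graphon networks. Fan, Leng and Wu (2025) added covariates. For fixed $p$, a fixed bounded graphon and degrees $d\gg\sqrt n$, they showed that Lin's estimator has an asymptotic variance $V_{reg}\le V_{dim}$ that is smallest among linear adjustments. Their work leads to the following question:

> *For how many covariates does the gain from $V_{dim}$ to $V_{reg}$ survive, and what can any estimator achieve beyond that point?*

The closest later work is Yu et al. (2026). They show that interference can bias cross-fitting, and they remove the bias by excluding known neighbors from the training set. They allow $p=o(n)$ on sparse networks, under a stability condition that tightens as degrees grow. Zhang et al. (2026) also develop high-dimensional adjustment under interference. These results give sufficient conditions for particular procedures. Kandiros et al. (2026) and Karwa and Airoldi (2026) give design-based minimax rates for network experiments, whereas our question concerns the constant gained from covariates.

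The source of the bias is familiar from regressions with fixed effects (Nickell, 1981; Guryan et al., 2009; Mikusheva et al., 2025). With one set of group indicators it has order at most $1/d$, which is negligible when $d\gg\sqrt n$. We show that overlapping groups raise it to $\sqrt{p/(nd)}$.

### 1.2 Our contributions

All results below concern degrees $d\gg\sqrt n$ and smooth outcome functions. The first three also assume $p=o(n)$ and the linearity and orthogonality conditions of Assumption 4. We write $V$ for the adjusted variance, $V+G$ for the unadjusted variance, $\Gamma$ for a bound on the spillover slope, and $K\lesssim n/d$ for a bound on the normalized second moment of the graphon.

1. **The degree threshold.** Over graphons with degrees of order $d$, the scaled minimax risk tends to $V$ exactly when $p/d\to0$. It tends to $V+G$ exactly when $p/d\to\infty$. Observing the network moves neither boundary (Theorem 2).

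2. **The exact risk.** If $pK/n\to\kappa$ and $\limsup Kd/n<1/2$, the network-blind minimax risk tends to $V+r(\Gamma\sqrt\kappa,G)$, where $r$ is the minimax risk for a bounded normal mean (Theorem 3).

3. **A limit on debiasing.** Under the same conditions, every network-blind estimator that attains $V$ in the absence of interference has worst-case risk at least $V+\Gamma^2\kappa$. This is sharp (Theorem 4).

4. **Nonparametric adjustment.** A learner that is consistent on $o(n/K)$ noisy, interference-free observations gives the adjusted variance, and this order cannot be raised (Theorem 5). We also give a short counterexample to the central limit theorem stated by Fan et al. (2025) for their kernel estimator (Proposition 2).

Our lower bounds use graphons that vary with $n$ and covariates that predict links. They do not contradict the fixed-dimensional theorem of Fan et al. (2025) on linear adjustment.

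**Notations.** Put $v=\pi(1-\pi)$, $w_i=W_i-\pi$ and $\mathbf x_i=(1,\mathbf z_i^\top)^\top$. The matrices $\mathbb Z$ and $\mathbb X$ have rows $\mathbf z_i^\top$ and $\mathbf x_i^\top$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Primes on $f_i$ are derivatives in the second argument, and $0/0=0$. The variable $\mathsf N$ is an independent standard normal. A term is $o_2(1)$ if its second moment tends to zero uniformly over the models considered. Constants $C$ do not depend on $n$ or on the model.

**Organization.** Section 2 gives the model and analyzes an adjusted estimator. Section 3 contains the minimax results and the least favorable networks. Section 4 treats nonparametric adjustment, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Regression-based Estimators with Many Covariates

We fix $\pi$ and constants $\Gamma>0$ and $C_0\ge2$. All other ingredients may depend on $n$.

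**Assumption 1 (Anonymous Interference).** The triples $(U_i,\mathbf z_i,f_i)$ are i.i.d., with $U_i$ uniform on $[0,1]$. Given the triples, the edges $A_{ij}=A_{ji}$, $i<j$, are independent $\text{Bernoulli}(\rho_nh(U_i,U_j))$, and $A_{ii}=0$. The treatments are independent of the triples and the edges, and $Y_i=f_i(W_i,M_i/N_i)$.

Define
$$d=(n-1)\rho_n,\qquad g(y)=\int_0^1h(x,y)\,dx,\qquad k_{ij}=\frac{h(U_i,U_j)}{g(U_j)}.$$

**Assumption 2 (Random Graph).** The graphon $h$ is symmetric and measurable, with $0\le\rho_nh\le1$ and $1\le g\le C_0$. Moreover $d/\sqrt n\to\infty$ and $Ek_{12}^2\le K$, where $1\le K\le1/\rho_n$.

Since $Ek_{12}=1$ and $k_{12}\le1/\rho_n$, the choice $K=1/\rho_n$ imposes no restriction. A fixed bounded graphon has $K=O(1)$, and a network of $K$ equal, disjoint communities has $Ek_{12}^2=K$. The network constant of Fan et al. (2025) is $b=E[E(k_{12}\mid U_1)^2]$. It remains bounded under Assumption 2 even when $Ek_{12}^2$ diverges.

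**Assumption 3 (Outcomes).** For $\ell=0,1$, we have $|f_i'(\ell,\cdot)|\le\Gamma$, $|f_i''(\ell,\cdot)|\le C_0$ and $Ef_i(\ell,\pi)^4\le C_0$.

To describe the asymptotic variances, put
$$\tilde f_i=(1-\pi)f_i(1,\pi)+\pi f_i(0,\pi),\qquad m_i=m(\mathbf z_i)=E(\tilde f_i\mid\mathbf z_i),$$
$$\gamma_i=(1-\pi)f_i'(1,\pi)+\pi f_i'(0,\pi),\qquad Q_i=E[k_{ij}\{f_j'(1,\pi)-f_j'(0,\pi)\}\mid U_i],$$
where $j\ne i$. Let $\Psi=n^{-1/2}\sum_i\psi_i$ and $\Xi=n^{-1/2}\sum_i\chi_i$, with
$$\psi_i=f_i(1,\pi)-f_i(0,\pi)-\tau+w_i\Big(\frac{\tilde f_i-m_i}{v}+Q_i\Big),\qquad \chi_i=\frac{w_i(m_i-Em_i)}{v}.$$
These variables are centered and have bounded fourth moments. For a model $P$, write $V_P=E\psi_i^2$ and $G_P=E\chi_i^2$. A direct calculation gives $E\psi_i\chi_i=\operatorname{cov}(Q_i,m_i)$.

**Assumption 4 (Linear Adjustment).** We have $1\le p=o(n)$, the function $m$ is affine, and $\operatorname{cov}(Q_i,m_i)=0$.

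The last condition makes $m$ the variance-minimizing adjustment, so any loss found below comes from having to learn $m$. It holds if the spillover slope is the same in both arms. It also holds if $(\mathbf z_i,f_i)$ is independent of $U_i$, as in the variance calculations of Fan et al. (2025). In that case $V_P$ is their nonparametric variance $V_{np}$. When $m$ is also affine, $V_P=V_{reg}$ and $V_P+G_P=V_{dim}$.

Let $H$ be the orthogonal projection onto the span of the centered columns of $\mathbb Z$, and put $\tilde Y_j=w_j^2Y_j/v$. We use the diagonal-free adjustment
$$\hat\tau_{adj}=\hat\tau_{dim}-\frac{\hat D}{\sqrt n},\qquad \hat D=\frac1{v\sqrt n}\sum_{i\ne j}w_iH_{ij}\tilde Y_j .$$
This is the two-arm form of the estimator that Zhao et al. (2024) study without interference.

**Theorem 1 (Expansion and bias).** *Under Assumptions 1–3,*
$$\sqrt n(\hat\tau_{dim}-\tau)=\Psi+\Xi+o_2(1).\tag{1}$$
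*If Assumption 4 also holds, then*
$$\hat D=\Xi+B_P+o_2(1),\qquad \sqrt n(\hat\tau_{adj}-\tau)=\Psi-B_P+o_2(1),\tag{2}$$
*where*
$$B_P=\sqrt n\,E(H_{12}k_{12}\gamma_2),\qquad |B_P|\le\Gamma\sqrt{pK/(n-1)}.\tag{3}$$

For a bounded graphon, the adjusted variance is therefore attained for every $p=o(n)$, with no condition on leverages. For a general graphon it is attained when $p=o(d)$. The expansion of $\hat\tau_{dim}$ does not depend on the size of $p$ or $K$.

**Remark 1.** The bias requires dependence on the latent positions. If $(\mathbf z_i,f_i)$ is independent of $U_i$, then $H\mathbf 1=0$ gives $B_P=-\sqrt n\,E(H_{22}\gamma_2)/(n-1)\to0$.

## 3 Minimax Risk

Fix $V,G>0$ and suppose that $C_0\ge(V+G)^2$. Let $\mathcal P_n(K)$ consist of all models satisfying Assumptions 1–4 with $V_P\le V$ and $G_P\le G$. Define
$$\mathcal R_n^{blind}(K)=\inf_{\hat\tau}\sup_{P\in\mathcal P_n(K)}nE_P(\hat\tau-\tau)^2,$$
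where the infimum is over network-blind estimators. Define $\mathcal R_n^{obs}(K)$ in the same way for estimators that also observe $A$. By (1), the worst-case risk of $\hat\tau_{dim}$ tends to $V+G$, a value reached by a Gaussian linear model with one covariate.

The answers involve the bounded normal mean risk
$$r(a,G)=\inf_\phi\sup_{|B|\le a}E\{\phi(B+\sqrt G\,\mathsf N)-B\}^2 .$$
We use the following known facts (Casella and Strawderman, 1981; Bickel, 1981; Donoho et al., 1990). For $a<\infty$, some prior on $[-a,a]$ has Bayes risk $r(a,G)$, and its posterior mean $\phi_a$ is minimax. As $a\to\infty$, $r(a,G)$ increases to $r(\infty,G)=G$. Finally,
$$0.8\,\frac{a^2G}{a^2+G}\le r(a,G)\le\frac{a^2G}{a^2+G}.\tag{4}$$
Monotonicity and the scaling identity $r(ca,c^2G)=c^2r(a,G)$ show that $r$ is continuous.

**Theorem 2 (The degree threshold).** *Let $K=1/\rho_n$, $d/\sqrt n\to\infty$ and $p=o(n)$. Let $\mathcal R_n$ be either $\mathcal R_n^{obs}(K)$ or $\mathcal R_n^{blind}(K)$. Then*
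$$\mathcal R_n\to V\iff p/d\to0,\qquad\qquad \mathcal R_n\to V+G\iff p/d\to\infty .$$
*More precisely, if $p/d\to\kappa\in(0,\infty]$, then for every $\alpha\in(0,1)$,*
$$V+(1-\alpha)\,r(\Gamma\sqrt\kappa,G_\alpha)\le\liminf\mathcal R_n\le\limsup\mathcal R_n\le V+r(\Gamma\sqrt\kappa,G),\tag{5}$$
*where $1/G_\alpha=1/G+1/(\alpha\kappa V)$.*

The number of covariates that can be used is thus set by the number of neighbors. When $d\ll p\ll n$, the whole gain $G$ is available without interference, and none of it can be guaranteed with interference. This remains true if the covariates explain 99% of the outcome variance and $\Gamma$ is an arbitrarily small constant.

For network-blind estimators we can compute the entire transition.

**Theorem 3 (Exact minimax risk).** *Let $d/\sqrt n\to\infty$, $p=o(n)$, $\limsup\rho_nK<1/2$ and $pK/n\to\kappa\in[0,\infty]$. Then*
$$\mathcal R_n^{blind}(K)\longrightarrow V+r(\Gamma\sqrt\kappa,G).$$
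*The limit is attained by $\hat\tau_{adj}$ if $\kappa=0$ and by $\hat\tau_{dim}$ if $\kappa=\infty$. Otherwise it is attained by*
$$\hat\tau^*=\hat\tau_{adj}+\frac1{\sqrt n}E_{\mathsf N}\,\phi_{\Gamma\sqrt\kappa}\Big(\hat D+\sqrt{(G-\hat G)_+}\;\mathsf N\Big),\qquad \hat G=\frac{|H\tilde Y|^2}{nv}.$$

In the limit, one combines a precise estimator of bounded bias with a less precise unbiased one. That Gaussian problem is studied by Armstrong et al. (2023). Theorem 3 identifies the exact bias bound here, and it shows that the rest of the data cannot lower the worst-case risk.

The next result rules out a network-blind bias correction that costs nothing. Let $\mathcal P_n^0\subset\mathcal P_n(K)$ be the models without interference, that is, with $f_i'\equiv0$.

**Theorem 4 (The cost of efficiency).** *Under the conditions of Theorem 3, suppose that a network-blind estimator satisfies $\limsup_n\sup_{\mathcal P_n^0}nE(\hat\tau-\tau)^2\le V$. Then*
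$$\liminf_n\sup_{\mathcal P_n(K)}nE(\hat\tau-\tau)^2\ge V+\Gamma^2\kappa .$$
*The estimator $\hat\tau_{adj}$ satisfies the hypothesis and attains the bound.*

Every such estimator has a larger worst-case risk than $\hat\tau_{dim}$ once $\Gamma^2\kappa>G$.

### 3.1 The least favorable networks

Suppose that $\liminf pK/n>0$, and set
$$s=\lfloor\sqrt{p/K}\rfloor,\qquad q=\lfloor s(K-2)\rfloor,\qquad p'=s(q-1).$$
Each unit has $s$ categorical attributes $S_{i1},\dots,S_{is}$, independent and uniform on $\{1,\dots,q\}$. They are read from $U_i$ by dividing $[0,1]$ into $q^s$ equal intervals.

The covariates are the standardized indicators of these attributes. Choose $\mathbf e_1,\dots,\mathbf e_q\in\mathbb R^{q-1}$ with $\mathbf e_l^\top\mathbf e_{l'}=q1\{l=l'\}-1$, and let $\mathbf z_i$ stack $\mathbf e_{S_{i1}},\dots,\mathbf e_{S_{is}}$. We ignore the $p-p'$ remaining coordinates, which are set to zero. If $T_{ij}$ is the number of attributes shared by units $i$ and $j$, then
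$$E\mathbf x_i\mathbf x_i^\top=I,\qquad |\mathbf z_i|^2=p',\qquad \mathbf z_i^\top\mathbf z_j=qT_{ij}-s.\tag{6}$$

We use two graphons, the first for Theorem 2 and the second for Theorems 3 and 4:
$$h_1(U_i,U_j)=\frac{\min(T_{ij},1)}{\rho_n},\qquad h_2(U_i,U_j)=\frac{\min(T_{ij},2)}{E\min(T_{12},2)}.$$
Under $h_1$, two units are linked exactly when they share an attribute. This is a version of the random intersection graph (Karoński et al., 1999). Outcomes follow the linear model
$$Y_i=\tau w_i+\mathbf x_i^\top\theta+\gamma\Big(\frac{M_i}{N_i}-\pi\Big)+\epsilon_i,\qquad|\gamma|\le\Gamma,\tag{7}$$
with independent errors $\epsilon_i\sim N(0,vV)$. Here $Q_i=0$, so the network term in the variance formula of Fan et al. (2025) is zero.

To see the mechanism, consider $h_1$. The count $M_i$ is nearly the sum of the treated totals of the $s$ groups containing $i$, minus $sW_i$. The covariates absorb the group totals. What remains looks like a direct effect of size $-\gamma s/d$. Standard regression adjustment incurs this error in full.

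**Proposition 1.** *Assume the conditions of Theorem 2 (with $h_1$) or Theorem 3 (with $h_2$), with $\kappa>0$ and $p\log p=o(n)$. In model (7), Lin's estimator satisfies*
$$\hat\tau_{Lin}=\tau-\frac{\gamma q}{n-1}+O_p(n^{-1/2}),\qquad q\sim\sqrt{pK}.$$

For example, take $h_1$ with $d=n^{3/5}$, $p=n^{4/5}$ and a fixed $\gamma\ne0$. Lin's estimator then has error of order $n^{-2/5}$, while $\hat\tau_{dim}$ remains $\sqrt n$-consistent.

## 4 Nonparametric Adjustment

We now drop Assumption 4. Fan et al. (2025) estimate $\tau$ by $\hat\tau_{np}$, a trimmed sample average of the difference between Nadaraya–Watson fits in the two arms. Their Theorem 6, in the arXiv version of February 2025, states that $\sqrt n(\hat\tau_{np}-\tau)$ is asymptotically $N(0,V_{np})$. Its bandwidth conditions do not remove the smoothing bias, even without interference.

**Proposition 2.** *Let $z_i\sim N(0,1)$, $f_i(0,\cdot)=0$ and $f_i(1,\cdot)=\vartheta(z_i)$, where $\vartheta\ge0$ is continuous, not identically zero, and supported in $[-1/2,1/2]$. Use the Epanechnikov kernel, bandwidth $\tilde h=n^{-1/6}$ and trimming level $\tilde b=1/\log n$. On the complete graph, the assumptions of that theorem hold, but*
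$$n^{1/3}(\hat\tau_{np}-\tau)\overset p\to\tfrac1{10}E\{(1-z_1^2)\vartheta(z_1)\}>0 .$$

The variance $V_{np}$ can nevertheless be attained without observing the network. We use sample splitting, as Wager et al. (2016) do without interference, with two changes: the training set is small, and its outcomes are perturbed.

Fix $\sigma>0$ and generate independent $\epsilon_j\sim N(0,\sigma^2)$. Apply a learning algorithm to $(\mathbf z_j,W_j,Y_j+\epsilon_j)_{j\le n_0}$ to obtain $\hat m$. With $\hat m_{av}$ the average of $\hat m(\mathbf z_i)$ over $i>n_0$, define
$$\hat\tau_{ml}=\hat\tau_{dim}-\frac1{nv}\sum_{i>n_0}w_i\{\hat m(\mathbf z_i)-\hat m_{av}\}.$$
Call the algorithm *$n_0$-consistent* if $\int(\hat m-m)^2dP_{\mathbf z}\overset p\to0$ when it is instead given the i.i.d. data $(\mathbf z_j,W_j,f_j(W_j,\pi)+\epsilon_j)_{j\le n_0}$.

**Theorem 5 (Effective training size).**

*(i) Consider a sequence of models satisfying Assumptions 1–3, with any $p$. If $n_0K/n\to0$ and the algorithm is $n_0$-consistent, then*
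$$\sqrt n(\hat\tau_{ml}-\tau)=\Psi+o_p(1).\tag{8}$$

*(ii) Let $d/\sqrt n\to\infty$, $n_0\le n$ and $n_0K/n\to\infty$. Suppose that $K=1/\rho_n$ or $\limsup\rho_nK<1/2$. For some $p=o(n)$, there are subfamilies of $\mathcal P_n(K)$ on which one algorithm is uniformly $n_0$-consistent, but no network-blind estimator satisfies (8) along every sequence of their members.*

In particular, $n_0=o(d)$ is always a safe training size.

## 5 Conclusion

For smooth graphon interference with $d\gg\sqrt n$, a linear regression function and $p=o(n)$, the worst-case value of adjustment is governed by $p/d$. The full gain survives when this ratio tends to zero, and none survives when it diverges. For network-blind estimators with $\limsup\rho_nK<1/2$, the transition is described exactly by a bounded normal mean problem.

Two questions remain open here. When the network is observed and $p\asymp d$, the bounds in (5) do not identify the limiting constant. We have also not treated degrees of order $\sqrt n$ or less, where the curvature of the outcome functions contributes a further bias.

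## References

Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9, 870–878.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Fan, X., Leng, C. and Wu, W. (2025). Causal inference under interference: regression adjustment and optimality. arXiv:2502.06008.

Guryan, J., Kroft, K. and Notowidigdo, M. J. (2009). Peer effects in the workplace: evidence from random groupings in professional golf tournaments. *Am. Econ. J. Appl. Econ.* 1(4), 34–68.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

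Karoński, M., Scheinerman, E. R. and Singer-Cohen, K. B. (1999). On random intersection graphs: the subgraph problem. *Combin. Probab. Comput.* 8, 131–159.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.* 50, 2334–2358.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Ann. Appl. Stat.* 7, 295–318.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Ann. Statist.* 53.

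Mikusheva, A., Sølvsten, M. and Jing, B. (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49, 1417–1426.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci.* 113, 12673–12678.

Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.

Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.

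# SUPPLEMENTARY MATERIAL

## Proofs

Throughout, put
$$d_j=d\,g(U_j),\qquad \Lambda_{ij}=\frac{A_{ij}}{d_j},\qquad \delta_j=\sum_i\Lambda_{ij}w_i,\qquad \bar\delta_j=\frac1{n-1}\sum_{i\ne j}k_{ij}w_i .$$
Note that $E\|\Lambda\|_F^2\le n/d$. Lemmas 1–3 are stated and proved in the last section.

### Proof of Theorem 1

**Step 1 (difference in means).** Let $\Theta_1=(\pi\sqrt n)^{-1}\sum_jW_j\{Y_j-Ef_j(1,\pi)\}$. By Lemma 1(a) and $W_j=\pi+w_j$,
$$\begin{aligned}\Theta_1={}&\frac1{\pi\sqrt n}\sum_jW_j\{f_j(1,\pi)-Ef_j(1,\pi)\}+\frac1{\sqrt n}\sum_iw_i\sum_j\Lambda_{ij}f_j'(1,\pi)\\&+\frac1{\pi\sqrt n}\sum_{i\ne j}w_iw_j\Lambda_{ij}f_j'(1,\pi)+o_2(1).\end{aligned}$$
The third term has second moment at most $CE\|\Lambda\|_F^2/n=O(1/d)$. Given $U_i$, the inner sum of the second term has i.i.d. summands, mean $E\{k_{ij}f_j'(1,\pi)\mid U_i\}$ and variance $O(1/d)$. Since $w$ is independent of these sums, replacing them by their means costs $o_2(1)$.

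Treating the control analogue $\Theta_0$ in the same way gives $\Theta_1-\Theta_0=\Psi+\Xi+o_2(1)$. Both $\Theta_1$ and $\Theta_0$ have bounded second moments. On the event $|\sum_iw_i|\le n^{2/3}$,
$$\sqrt n(\hat\tau_{dim}-\tau)=\{1+O(n^{-1/3})\}\Theta_1-\{1+O(n^{-1/3})\}\Theta_0 .$$
The complement has probability at most $2\exp(-2n^{1/3})$. It is negligible because all variables involved have fourth moments bounded by a power of $n$. This proves (1).

**Step 2 (the adjustment).** Put $e_j=w_j^2f_j(W_j,\pi)/v-m_j$, so that $E(e_j\mid\mathbf z_j)=0$. Since $W_j$ is binary, we can write $w_j^2f_j'(W_j,\pi)/v=\gamma_j+w_j\gamma_j^\circ$, where $\gamma_j^\circ$ is a bounded function of $f_j$. Lemma 1(a) gives
$$\tilde Y_j=m_j+e_j+\frac{w_j^2R_j}{v}+w_j\gamma_j^\circ\delta_j+\gamma_j\delta_j.\tag{9}$$
Let $H^\circ$ be $H$ with its diagonal set to zero, so $\hat D=w^\top H^\circ\tilde Y/(v\sqrt n)$. We have $\|H^\circ\|\le1$, $\sum_iH_{ij}^2=H_{jj}\le1$ and $\operatorname{tr}H\le p$. By Cauchy–Schwarz and Assumption 3,
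$$E\sum_jH_{jj}(m_j^2+e_j^2)\le C\sqrt{pn}=o(n).\tag{10}$$
We take the five terms of (9) in turn.

(a) Since $m$ is affine, $(H^\circ m)_i=m_i-\bar m-H_{ii}m_i$, where $\bar m$ is the sample mean. By (10), the first term contributes $\Xi+o_2(1)$ to $\hat D$.

(b) Given $\mathbb Z$, the pairs $(w_i,e_i)$ are independent and centered. Hence $E(w^\top H^\circ e)^2\le2vE\sum_jH_{jj}e_j^2=o(n)$.

(c) Since $|H^\circ w|\le\sqrt n$, the third term contributes at most $C|R|=o_2(1)$.

(d) The fourth term gives $\sum_j\sum_{i,l\ne j}H_{ij}\gamma_j^\circ\Lambda_{lj}w_iw_jw_l$. When $i=l$, substitute $w_i^2=v+(1-2\pi)w_i$. Distinct multilinear monomials in $w$ are orthogonal, so the second moment is at most
$$CE\Big\{\sum_{i,j,l}H_{ij}^2\Lambda_{lj}^2+\sum_j\Big(\sum_iH_{ij}\Lambda_{ij}\Big)^2\Big\}\le CE\|\Lambda\|_F^2=o(n).$$

(e) The last term gives the quadratic form $w^\top H^\circ\operatorname{diag}(\gamma_j)\Lambda^\top w$. Given the triples and the graph, its mean is $v\sum_{i,j}H_{ij}\gamma_j\Lambda_{ij}$ and its variance is at most $C\|\Lambda\|_F^2$. Given only the triples, $\sum_{i,j}H_{ij}\gamma_j\Lambda_{ij}$ has variance at most $Cp/d^2$ and mean $\operatorname{tr}(HL)$, where
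$$L_{ij}=\frac{k_{ij}\gamma_j}{n-1}1\{i\ne j\}.$$

Together, these show that $\hat D=\Xi+\operatorname{tr}(HL)/\sqrt n+o_2(1)$. By exchangeability, $E\operatorname{tr}(HL)/\sqrt n=B_P$ and $EH_{12}^2\le p/\{n(n-1)\}$. Cauchy–Schwarz then gives (3).

**Step 3 (the trace concentrates).** Since $|L_{ij}|\le\Gamma\rho_nh(U_i,U_j)/d$ and $h$ is symmetric,
$$\|L\|\le\frac\Gamma d\max_i\sum_{j\ne i}\rho_nh(U_i,U_j)\le\frac{\Gamma n}{d}.$$
Lemma 1(b) therefore gives $E\|L\|^2\le C$.

Let $\bar H=H+\mathbf 1\mathbf 1^\top/n$ be the projection onto the columns of $\mathbb X$, and put $F=\operatorname{tr}(\bar HL)$. Then $|F-\operatorname{tr}(HL)|\le\|L\|$. Deleting unit $l$ changes the remaining entries of the projection to
$$\bar H_{ij}+\frac{\bar H_{il}\bar H_{lj}}{1-\bar H_{ll}},$$
where the fraction is zero if $\bar H_{ll}=1$. Let $F^{(l)}$ be the trace formed from this projection and the corresponding submatrix of $L$. It does not depend on the $l$th triple. Since $\sum_{i\ne l}\bar H_{il}^2=\bar H_{ll}(1-\bar H_{ll})$,
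$$|F-F^{(l)}|\le(2\bar H_{ll}^{1/2}+\bar H_{ll})\|L\|\le3\bar H_{ll}^{1/2}\|L\|.$$
The Efron–Stein inequality yields $\operatorname{var}F\le9(p+1)E\|L\|^2=o(n)$. This proves (2). ∎

### Proof of Theorems 2 and 3

Assume first that $pK/n\to\kappa\in[0,\infty]$. When $K=1/\rho_n$, this is the same as $p/d\to\kappa$.

**Step 1 (upper bound).** This step applies to every $K\le1/\rho_n$. The cases $\kappa=0$ and $\kappa=\infty$ follow from Theorem 1 and $E\psi_i\chi_i=0$.

Let $0<\kappa<\infty$. By (9) and (10), $E|H(\tilde Y-m)|^2=o(n)$. Hence $\hat G-G_P\to0$ in probability, uniformly in $P$. From any sequence of models, extract a subsequence along which
$$V_P\to V_0\le V,\qquad G_P\to G_0\le G,\qquad B_P\to B\in[-\Gamma\sqrt\kappa,\Gamma\sqrt\kappa].$$
By Lyapunov's theorem, $(\Psi,\Xi)$ converges to independent centered normals with variances $V_0$ and $G_0$.

By Jensen's inequality, omitting the average $E_{\mathsf N}$ from $\hat\tau^*$ can only increase its risk. The scaled error of that randomized estimator is
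$$\Psi+\phi_{\Gamma\sqrt\kappa}\Big(\hat D+\sqrt{(G-\hat G)_+}\,\mathsf N\Big)-B_P+o_2(1).$$
The argument of $\phi_{\Gamma\sqrt\kappa}$ converges to $N(B,G)$, independently of the limit of $\Psi$. The rule is bounded and continuous, being a posterior mean for a compactly supported prior, and $E\Psi^4$ is bounded. The limiting risk is therefore at most $V+r(\Gamma\sqrt\kappa,G)$.

**Step 2 (a prior).** Let $\kappa>0$. Use model (7) with $h_t$, where $t=1$ for Theorem 2 and $t=2$ for Theorem 3. For $t=1$ the graph is a function of $\mathbb Z$. In both cases it therefore suffices to consider estimators based on $(\mathbb Z,W,Y)$.

Put $\lambda=q\sqrt n/(n-1)$, so that $\lambda^2\to\kappa$ by Lemma 3(a). Fix positive finite numbers $a_0$, $a<\Gamma\sqrt\kappa$ and $G'<G$. Draw independently
$$\nu\sim\Pi_0\ \text{on }[-a_0,a_0],\qquad B\sim\Pi_1\ \text{on }[-a,a],\qquad \theta\sim N(0,\eta^2I_{p'+1}),\quad\eta^2=\frac{vG'}{p'},$$
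where $\Pi_0$ and $\Pi_1$ are chosen in Step 4. Set $\tau=(\nu+B)/\sqrt n$ and $\gamma=B/\lambda$.

We check that the model belongs to $\mathcal P_n(K)$ with prior probability tending to one. Assumption 2 holds by Lemma 3(a), and $|\gamma|\le\Gamma$ for large $n$. The function $m$ is affine, $Q_i=0$ and $V_P=V$. Writing $\theta=(\theta_0,\beta)$, we have $G_P=|\beta|^2/v\to G'$ and $\theta_0\to0$ in probability.

It remains to check the fourth moment. Given $\beta$, the variable $\mathbf z_i^\top\beta$ is a sum of $s$ independent centered terms. Its fourth moment is at most $3|\beta|^4$ plus the sum of their fourth moments. The prior mean of that sum is $3s\eta^4(q-1)^2=3(vG')^2/s\to0$. Hence
$$Ef_i(\ell,\pi)^4\le3v^2(V+G')^2+o_p(1),$$
and the constant on the right is smaller than $C_0$.

Given an estimator, let $\hat T$ be $\sqrt n\hat\tau$ clipped to $[-a_0-a,a_0+a]$. The loss $(\hat T-\nu-B)^2$ is bounded and is at most $n(\hat\tau-\tau)^2$. The worst-case risk is thus at least the Bayes risk of $\hat T$, minus $o(1)$. By Lemma 3(b), at a further cost of $o(1)$ we may replace $Y$ by
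$$Y^*=\frac\nu{\sqrt n}w+\mathbb X\theta^*+\frac B\lambda\zeta+\epsilon,\qquad\theta^*=\theta+\frac B\lambda\mathbf u.\tag{11}$$

**Step 3 (two Gaussian observations).** Reveal $\theta^*$, which can only lower the Bayes risk. Given $(\mathbb Z,W,\nu,B)$, the data are equivalent to the independent vectors
$$\theta^*\sim N\Big(\frac B\lambda\mathbf u,\ \eta^2I\Big),\qquad Y^*-\mathbb X\theta^*\sim N\Big(\frac\nu{\sqrt n}w+\frac B\lambda\zeta,\ vVI\Big).$$
Since $\zeta\perp w$, the likelihood factorizes into a Gaussian observation of $\nu$ with variance $V_n$ and a Gaussian observation of $B$ with variance $1/J_n$, where
$$V_n=\frac{nvV}{|w|^2},\qquad J_n=\frac{|\mathbf u|^2}{\lambda^2\eta^2}+\frac{|\zeta|^2}{\lambda^2vV}.$$
Thus $\nu$ and $B$ are independent under the posterior, and the Bayes risk for $\nu+B$ is the sum of their Bayes risks.

We have $V_n\overset p\to V$. By Lemma 3(c), the first term of $J_n$ tends to $1/G'$ in probability. For $t=2$ the second term is zero. For $t=1$, Markov's inequality gives $|\zeta|^2\le v/\alpha$ with probability at least $1-\alpha-o(1)$. On that event, the second term is at most $1/(\alpha\kappa V)+o(1)$.

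**Step 4 (lower bound).** Fix $0<V'<V$. Fix $G''>0$ with $1/G''>1/G'$ if $t=2$, and with $1/G''>1/G'+1/(\alpha\kappa V)$ if $t=1$. Let $\Pi_0$ and $\Pi_1$ be least favorable for $r(a_0,V')$ and $r(a,G'')$. The Bayes risk in a Gaussian location model is nondecreasing in the noise variance. The lower limit of the minimax risk is therefore at least
$$r(a_0,V')+r(a,G'')\quad(t=2),\qquad\quad r(a_0,V')+(1-\alpha)\,r(a,G'')\quad(t=1).$$
Let $a_0\to\infty$, and let $V'$, $a$, $G''$ and $G'$ increase to their limits. This gives the lower bounds in Theorem 3 and in (5).

If $\kappa=0$, take $h\equiv1$, $\mathbf z_i=0$ and $Y_i=\nu w_i/\sqrt n+\epsilon_i$. The prior $\Pi_0$ then gives the lower bound $V$.

Finally, all these arguments apply along subsequences. In Theorem 2, the risk tends to $V$ when $\kappa=0$. Letting $\alpha\to0$ shows that it tends to $V+G$ when $\kappa=\infty$. When $0<\kappa<\infty$, (4) and (5) keep it away from both values. The two equivalences follow. ∎

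### Proof of Theorem 4

The assertions about $\hat\tau_{adj}$ follow from (2), (3) and the lower bound, since $B_P=0$ on $\mathcal P_n^0$. For $\kappa=0$ the lower bound is contained in Theorem 3.

Let $\kappa>0$, and use the preceding construction with $t=2$, now holding $B$ fixed at $0$ or $a$. Let $\mathbb Q_B$ be the joint law of $(\nu,\mathbb Z,W,\theta^*,Y^*)$ in (11). The posterior mean $\hat\nu$ of $\nu$ is the same statistic under both laws, and $(\nu,\hat\nu)$ has the same distribution under both. Put $\varepsilon=V-r(a_0,V')>0$.

There is no interference when $B=0$. The hypothesis and Step 2 above give $E_{\mathbb Q_0}(\hat T-\nu)^2\le V+o(1)$. Since $E(\hat\nu-\nu)^2\ge V-\varepsilon-o(1)$, the orthogonality property of the posterior mean yields
$$E_{\mathbb Q_0}(\hat T-\hat\nu)^2\le\varepsilon+o(1).$$
Given $(\mathbb Z,W)$, the ratio $d\mathbb Q_a/d\mathbb Q_0$ has second moment $\exp(a^2J_n)$ under $\mathbb Q_0$. Also $J_n\le2/G'$ with probability tending to one. By Markov's inequality and Cauchy–Schwarz,
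$$\mathbb Q_a\big(|\hat T-\hat\nu|>\varepsilon^{1/4}\big)\le e^{a^2/G'}\varepsilon^{1/4}+o(1).\tag{12}$$

The variable $D=\hat\nu-\nu-a$ satisfies $ED^2\ge V+a^2-\varepsilon-o(1)$. Its fourth moment is bounded independently of $a_0$ and $V'$. Indeed, $\hat\nu-\nu$ is the $N(0,V_n)$ observation error minus the posterior mean of that error, and $V_n$ is bounded. Restricting to the complement of the event in (12) gives
$$\liminf_n\{E_{\mathbb Q_a}(\hat T-\nu-a)^2\}^{1/2}\ge(V+a^2-\varepsilon-C\varepsilon^{1/8})_+^{1/2}-\varepsilon^{1/4},$$
where $C$ does not depend on $\varepsilon$. Step 2 above transfers this bound to the worst-case risk. Let $\varepsilon\to0$, and then let $a\uparrow\Gamma\sqrt\kappa$. ∎

### Proof of Proposition 1

By (6) and the matrix Chernoff inequality (Tropp, 2012),
$$P\Big\{\lambda_{\min}\Big(\sum_iW_i\mathbf x_i\mathbf x_i^\top\Big)\le\frac{n\pi}2\Big\}\le(p'+1)\exp\Big\{-\frac{n\pi}{8(p'+1)}\Big\}\to0,$$
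and similarly for the control arm. Lin's estimator is $\bar{\mathbf x}^\top(\hat\beta_1-\hat\beta_0)$, where $\hat\beta_1$ and $\hat\beta_0$ are the least squares coefficients in the two arms. Outside the two exceptional events it equals $\mathbf c^\top Y$, for a function $\mathbf c$ of $(\mathbb Z,W)$ with
$$\mathbf c^\top w=1,\qquad\mathbf c^\top\mathbb X=0,\qquad|\mathbf c|^2\le C|\bar{\mathbf x}|^2/n=O_p(1/n).$$
By Lemma 3(b), we may replace $Y$ by $Y^*$. Then
$$\mathbf c^\top Y^*=\tau-\frac{\gamma q}{n-1}+\mathbf c^\top(\gamma\zeta+\epsilon),$$
and the last term is $O_p(n^{-1/2})$. ∎

### Proof of Proposition 2

For one covariate and a second-order kernel, the bandwidth conditions in Assumption 5 of Fan et al. (2025) are
$$\tilde h=o(\tilde b),\qquad \tilde b\to0,\qquad n\tilde h^2\tilde b^4/\log^2n\to\infty,\qquad n\tilde h^8/\tilde b^4\to0 .$$
All four hold. Their trimming condition holds because $\vartheta$ vanishes where the normal density $\varphi$ is small. Their smoothness and moment conditions are immediate.

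Let $\mathcal K_n$ be the rescaled kernel, and put $\vartheta_n=\{\mathcal K_n*(\vartheta\varphi)\}/(\mathcal K_n*\varphi)$. Apply Bernstein's inequality on a polynomially fine grid and use the Lipschitz property of the kernel. Uniformly on $[-1,1]$, the kernel averages defining the estimator then differ from their means by
$$O_p\big(\{\log n/(n\tilde h)\}^{1/2}\big)=o_p(\tilde h^2).$$
Hence no point of $[-1,1]$ is trimmed, with probability tending to one, and the treated fit there is uniformly $\vartheta_n+o_p(\tilde h^2)$. For large $n$, all other terms in $\hat\tau_{np}$ are zero. Thus $\hat\tau_{np}=\int\vartheta_n\varphi+o_p(\tilde h^2)$.

On the other hand, $\tau=\int\vartheta\varphi=\int\vartheta_n\,(\mathcal K_n*\varphi)$. The result follows from
$$(\mathcal K_n*\varphi)(z)=\varphi(z)+\frac{\tilde h^2}{10}(z^2-1)\varphi(z)+O(\tilde h^4)$$
and the bounded convergence of $\vartheta_n$ to $\vartheta$ on $[-1,1]$. ∎

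### Proof of Theorem 5

(i) We have $E\sum_{j\le n_0}\bar\delta_j^2\le n_0K/(n-1)\to0$. Consider the joint law of all triples, all treatments and the perturbed training outcomes. By Lemma 2 and this bound, it is within $o(1)$ in total variation of the law in which those outcomes are $f_j(W_j,\pi)+\epsilon_j$.

Under the latter law, $\hat m$ is independent of the units $i>n_0$. Given $\hat m$, the variable
$$\frac1{v\sqrt n}\sum_{i>n_0}w_i\{\hat m(\mathbf z_i)-\hat m_{av}\}-\Xi$$
has second moment at most $C\int(\hat m-m)^2dP_{\mathbf z}+C(n_0+1)/n=o_p(1)$. The variable is therefore $o_p(1)$ under both laws. Subtracting from (1) proves (8).

(ii) Take $p=\lceil\sqrt{n_0n/K}\rceil$, so that $p=o(n_0)$ and $pK/n\to\infty$. Use the members of $\mathcal P_n(K)$ of the form (7), with the appropriate $h_t$. Given training responses $y_j$, put
$$\hat m(\mathbf z)=(1,\mathbf z^\top)\frac1{n_0v}\sum_{j\le n_0}\mathbf x_jw_j^2y_j .$$
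On interference-free data, (6) shows that this estimator is unbiased for $m$, with integrated variance $O(p/n_0)\to0$ uniformly.

If an estimator satisfied (8) along every sequence, its clipped Bayes risk in the proof of Theorems 2 and 3 would be at most $V+o(1)$. Since $\kappa=\infty$, that proof provides priors for which this risk is asymptotically at least $V+G/2$. This is a contradiction. ∎

## Lemmas

Lemmas 1 and 2 use Assumptions 1 and 2 and only the derivative bounds in Assumption 3. Their conclusions are uniform over such models.

**Lemma 1.** *(a) We have $Y_j=f_j(W_j,\pi)+f_j'(W_j,\pi)\delta_j+R_j$ with $ER_j^2\le C/d^2$. In particular, $E|R|^2\to0$.*

*(b) The event $\mathcal A=\{\max_i\sum_{j\ne i}\rho_nh(U_i,U_j)\le2C_0d\}$ has probability at least $1-ne^{-C_0d/3}$.*

*Proof.* (a) Given $U_j$, the degree $N_j$ is binomial with mean $d_j\ge d$. Given $N_j$, the count $M_j$ is $\text{Binomial}(N_j,\pi)$. Since $P(N_j<d/2)\le e^{-d/8}$, both $M_j/N_j-\pi$ and $1-N_j/d_j$ have fourth moments $O(d^{-2})$. The claim follows from Taylor's formula and the identity
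$$\frac{M_j}{N_j}-\pi-\delta_j=\Big(\frac{M_j}{N_j}-\pi\Big)\Big(1-\frac{N_j}{d_j}\Big).$$

(b) Given $U_i$, the sum has independent terms in $[0,1]$ and mean at most $C_0d$. Apply Chernoff's inequality and a union bound. ∎

**Lemma 2.** *Let $\mathcal F$ be generated by the triples and the treatments. Let $\epsilon\sim N(0,\sigma^2I_n)$ be independent of everything else, with $\sigma>0$ fixed. Put $\bar Y_j=f_j(W_j,\pi)+f_j'(W_j,\pi)\bar\delta_j$. Then the expected total variation distance between the law of $Y+\epsilon$ given $\mathcal F$ and $N(\bar Y,\sigma^2I_n)$ tends to zero.*

*Proof.* Write $Y=\bar Y+\xi+R$, where $\xi_j=f_j'(W_j,\pi)(\delta_j-\bar\delta_j)$. Given the graph and $\mathcal F$, removing $R$ changes the Gaussian law by at most $|R|/\sigma$ in total variation. This is negligible by Lemma 1(a).

To remove $\xi$, we use the truncated second moment method. Condition on $\mathcal F$ and work on $\mathcal A$. Then $E|\xi|^2\le Cn/d=o(\sqrt n)$, so $\mathcal E=\{|\xi|^2\le\sqrt n\}$ has probability $1-o(1)$. For $y\in\mathbb R^n$,
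$$y^\top\xi=\sum_{i<j}c_{ij}\{A_{ij}-\rho_nh(U_i,U_j)\},\qquad|c_{ij}|\le\frac{\Gamma(|y_i|+|y_j|)}d .$$
If $\max_i|y_i|\le d/(2\Gamma)$, then $|c_{ij}|\le1$, and independence of the edges gives
$$Ee^{y^\top\xi}\le\exp\Big\{\sum_{i<j}\rho_nh(U_i,U_j)c_{ij}^2\Big\}\le\exp(C|y|^2/d).\tag{13}$$

Let $\mathcal D$ be the density of the measure $P(\xi+\epsilon\in\cdot\,,\mathcal E)$ with respect to $N(0,\sigma^2I_n)$. Under this reference law, $\mathcal D$ has mean $P(\mathcal E)\to1$. If $(\xi',\mathcal E')$ is an independent copy of $(\xi,\mathcal E)$, the second moment of $\mathcal D$ is
$$E\{1_{\mathcal E}1_{\mathcal E'}\exp(\xi^\top\xi'/\sigma^2)\}\le\exp(C\sqrt n/d)\to1 .$$
Here we applied (13) with $y=\xi'/\sigma^2$, which is allowed for large $n$ because $|\xi'|\le n^{1/4}=o(d)$ on $\mathcal E'$. Thus $\mathcal D\to1$ in $L^2$, and the lemma follows. ∎

**Lemma 3.** *Let $d/\sqrt n\to\infty$, $p=o(n)$ and $\liminf pK/n>0$. Take $t=1$ with $K=1/\rho_n$, or $t=2$ with $\limsup\rho_nK<1/2$. Consider the construction of Section 3.1, and put*
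$$\mathbf u=\frac1{n-1}\begin{pmatrix}\mathbf 1^\top w\\ \mathbb Z^\top w/s\end{pmatrix},\qquad\lambda=\frac{q\sqrt n}{n-1}.$$

*(a) We have $s\to\infty$, $q/s\sim K\to\infty$, $q\sim\sqrt{pK}$ and $p'\le p$. For large $n$, the graphon $h_t$ satisfies Assumption 2.*

*(b) There is a vector $\zeta\perp w$, depending only on $(\mathbb Z,W)$, with the following properties. If $t=2$ then $\zeta=0$, and if $t=1$ then $\limsup E|\zeta|^2\le v$. Define*
$$Y^*=\Big(\tau-\frac{\gamma q}{n-1}\Big)w+\mathbb X(\theta+\gamma\mathbf u)+\gamma\zeta+\epsilon .$$
*In model (7), the laws of $(\mathbb Z,W,Y)$ and $(\mathbb Z,W,Y^*)$ differ by $o(1)$ in total variation, uniformly in $\tau$, $\theta$ and $|\gamma|\le\Gamma$.*

*(c) We have $|\mathbf u|^2=\{1+o_p(1)\}\,v\lambda^2/p'$.*

*Proof.* (a) Since $p=o(n)$, we have $K\to\infty$. Since $K\le1/\rho_n=o(\sqrt n)$, we also have $p/K=(pK/n)(n/K^2)\to\infty$. The statements about $s$, $q$ and $p'$ follow.

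Given either unit's attributes, $T=T_{12}$ is $\text{Binomial}(s,1/q)$. Its mean $\mu=s/q$ satisfies $\mu\ge1/(K-2)$ and $\mu K\to1$. Put $\mu_t=E\min(T,t)$. Using $(T-2)_+\le\binom T3$, we obtain
$$\frac\mu{1+\mu}\le1-e^{-\mu}\le\mu_1\le\mu_2\le\mu,\qquad\mu_2\ge\mu-\frac{\mu^3}6.\tag{14}$$
For both graphons, $g$ is constant and $k_{12}=\min(T,t)/\mu_t$.

For $t=1$, we have $\rho_nh_1\le1$. By (14), $g=K\mu_1\in[1,2]$ for large $n$, and $Ek_{12}^2=1/\mu_1\le K$.

For $t=2$, we have $g=1$, and $\rho_nh_2\le2\rho_n/\mu_2\le1$ for large $n$. Moreover, for large $n$,
$$Ek_{12}^2\le\frac{\mu+\mu^2}{\mu_2^2}\le(K-1)\{1+O(K^{-2})\}\le K .$$

(b) Apply Lemma 2 to the noiseless part of (7). It allows us to replace $M_j/N_j-\pi$ by $\bar\delta_j$. By (6), $T_{ij}/\mu=1+\mathbf z_i^\top\mathbf z_j/s$, and this equals $q$ when $i=j$. Adding and subtracting the diagonal gives the exact identity
$$\bar\delta=\mathbb X\mathbf u-\frac q{n-1}w+\Omega w,\qquad\Omega_{ij}=\frac{k_{ij}-T_{ij}/\mu}{n-1}1\{i\ne j\}.$$

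To bound $\Omega$, write
$$k_{12}-\frac T\mu=T\Big(\frac1{\mu_t}-\frac1\mu\Big)-\frac{(T-t)_+}{\mu_t}.$$
The first term is $o_2(1)$, because $0\le1/\mu_t-1/\mu\le1$ by (14) and $ET^2\to0$. For the second term,
$$E(T-t)_+^2\le E\{T(T-1)\cdots(T-t)\}\le\mu^{t+1},\qquad \mu_t\sim\mu .$$
Hence $E\|\Omega\|_F^2$ tends to zero if $t=2$, and is at most $1+o(1)$ if $t=1$. Also $E|\Omega w|^2=vE\|\Omega\|_F^2$.

For $t=2$, take $\zeta=0$. For $t=1$, let $\zeta$ be the component of $\Omega w$ orthogonal to $w$. Since $\Omega$ is symmetric with zero diagonal, $E(w^\top\Omega w)^2=2v^2E\|\Omega\|_F^2=O(1)$, while $|w|^2\ge n\min(\pi,1-\pi)^2$. In both cases, therefore, $E|\Omega w-\zeta|\to0$. Replacing $\Omega w$ by $\zeta$ changes the law by at most $\Gamma E|\Omega w-\zeta|/\sqrt{vV}=o(1)$ in total variation.

(c) By (6),
$$|\mathbb Z^\top w|^2=p'|w|^2+\sum_{i\ne j}w_iw_j\mathbf z_i^\top\mathbf z_j,$$
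and the last sum has second moment $2n(n-1)v^2p'$. Thus $|\mathbb Z^\top w|^2=\{1+o_p(1)\}np'v$. Since $(\mathbf 1^\top w)^2=O_p(n)$ and $p'/s^2\to\infty$,
$$|\mathbf u|^2=\{1+o_p(1)\}\frac{np'v}{s^2(n-1)^2}.$$
The claim follows from $p'\sim sq$. ∎
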